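# Recursive Density Estimation Under Physical Dependence: Exact Thresholds and Minimax Rates

Claude

*Autonomous unpublished manuscript*

***Abstract*—Huang, Chen and Wu (2014) proved limit theorems for recursive kernel estimators under a coupling condition on the predictive density. We determine what remains true when the condition is placed on the observations. Suppose that the physical dependence measure in $\mathcal L^q$, $2\le q<\infty$, is $O(k^{-\gamma})$ with $\gamma>1/2$, and that the predictive density is uniformly bounded and Hölder of order $r\ge0$. We find the pointwise and uniform minimax rates, up to constants, for a marginal density of positive smoothness $s\ge r$. Recursive estimators attain them. They equal the i.i.d. rates if and only if $\gamma\ge\gamma_r:=1+(1/2+1/q)/(2r+1)$. For compactly supported Lipschitz kernels and bandwidths proportional to $i^{-\beta}$, $0<\beta<1/(2r+1)$, the usual central limit theorem and law of the iterated logarithm hold under decay $o(k^{-\gamma_r})$ at a point where the density is positive and continuous. Both can fail under decay $O(k^{-\gamma_r})$. For $q=2$ and no assumption on the predictive density, even geometric decay changes the pointwise minimax rate.**

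***Index Terms*—Kernel estimation; law of the iterated logarithm; long-range dependence; minimax lower bound; physical dependence measure; recursive estimation.**

## I. INTRODUCTION

Data that arrive in a stream are usually dependent, and an estimator that processes them one at a time needs a bandwidth rule suited to that dependence. Recursive kernel estimators go back to Wolverton and Wagner [18] and Deheuvels [4]. Masry [13] studied them under mixing conditions.

Huang, Chen and Wu [9] obtained a central limit theorem (CLT), a law of the iterated logarithm (LIL) and uniform rates for causal time series. As in [20], their condition measures how much the *predictive density* changes when one past innovation is resampled. If these changes are summable, the estimator behaves as it does for i.i.d. data.

The more familiar physical dependence measure of Wu [19] records how much the *observation* changes. For linear processes with a smooth innovation density, the second measure bounds the first [9, Proposition 1]; see also [7], [21]. It is therefore natural to hope that the theorems of [9] hold whenever the physical dependence measure is summable and the predictive density is smooth.

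Several sufficient conditions are known. Suppose that the physical dependence measure in $\mathcal L^q$ is $O(k^{-\gamma})$. For $q=2$, El Machkouri [5] proved a CLT for the non-recursive estimator under a condition that amounts to $\gamma>7/2$. He needs only bounded bivariate densities and minimal bandwidth conditions. The bounds of Dedecker and Prieur [3] give the i.i.d. order of the *integrated* variance when the marginal density is bounded and $\gamma>3/2+1/q$. Related upper bounds appear in [2], [15]. We are not aware of matching lower bounds in this literature.

This paper gives the exact answer for $2\le q<\infty$. For a bounded predictive density of smoothness $r$, the critical exponent is

$$\gamma_r=1+\frac{1/2+1/q}{2r+1}. \tag{1}$$

For $q=2$ it equals $2$ for a bounded predictive density and $4/3$ for a Lipschitz one. It always exceeds $1$, so no finite degree of smoothness makes summability sufficient. Below $\gamma_r$ every estimator loses a power of $n$ in the worst case, and a suitably tuned recursive estimator is rate optimal. The lower bounds come from processes in which a slowly moving Gaussian signal rearranges the mass in a short interval. This changes the local density while moving few observations, each by a small amount.

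Section II introduces the conditions and these processes. Section III treats pointwise rates, the limit theorems and bandwidth selection. Section IV treats uniform convergence. All proofs are in the Appendix.

We write $\|Y\|_p=(\mathbb E|Y|^p)^{1/p}$ and $\|Y\|=\|Y\|_2$. The relation $a_n\asymp b_n$ means that $a_n/b_n$ is bounded away from $0$ and $\infty$ for large $n$. Constants $c,C$ may change between occurrences and may depend on the fixed parameters. The symbol $\sum^*$ denotes a sum over the powers of two $1,2,4,\dots$.

## II. ESTIMATORS AND DEPENDENCE CONDITIONS

### A. The Recursive Estimator

Let $f$ be the marginal density of a stationary process $(X_i)$. For bandwidths $0<b_i\le1/2$, the estimator of [9] is

$$\tilde f_n(x)=\frac1{B_n}\sum_{i=1}^nK\Big(\frac{X_i-x}{b_i}\Big),\qquad B_n=\sum_{i=1}^nb_i. \tag{2}$$

Let $\kappa=\int K^2$. We use the following conditions.

(**K**). $K$ is Lipschitz continuous, vanishes outside $[-1,1]$, and $\int K=1$.

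(**K**$_s$). Condition (**K**) holds, and $\int u^lK(u)du=0$ for all integers $1\le l<s$.

### B. Dependence Measures and Smoothness Classes

Fix $2\le q<\infty$ and $H\ge1$, and put $\lambda=1+1/q$. Throughout,

$$X_i=T(\mathcal F_i)\in\mathcal L^q,\qquad \mathcal F_i=(\dots,\varepsilon_{i-1},\varepsilon_i),$$

where $T$ is measurable and the $\varepsilon_i$ are i.i.d. The innovations may be vectors or sequences, since these can be coded as real numbers. For a function $Y$ of the innovations, $Y_{\{l\}}$ denotes its value after $\varepsilon_l$ is replaced by an independent copy $\varepsilon_l'$. For $k\ge1$ define

$$\delta_q(k)=\|X_k-X_{k,\{0\}}\|_q,\qquad \tau_k^2=\sum_{j\ge k}\delta_q(j)^2 .$$

Let $\mathcal H(0)$ be the set of densities bounded by $H$. For $s>0$, let $\mathcal H(s)$ consist of those $g\in\mathcal H(0)$ whose restriction to $[-1,1]$ satisfies

$$|g^{(m)}(x)-g^{(m)}(y)|\le H|x-y|^{s-m},\qquad m=\lceil s\rceil-1 .$$

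(**P**$_r$). The conditional density $f_1(\cdot\mid\mathcal F_{i-1})$ of $X_i$ exists and belongs to $\mathcal H(r)$ almost surely.

Condition (**P**$_0$) is the standing assumption (7) of [9].

**EXAMPLE 1.** Let $\psi$ be a smooth function supported in a compact interval $I$, with $|\psi|\le1$ and $\int\psi=0$. Take $h>0$ with $hI\subset[-1,1]$. For $|a|\le1/2$ put

$$p_a(x)=\tfrac12\{1+a\psi(x/h)\}\mathbf 1_{|x|\le1},$$

and let $Q_a$ be the inverse of $x\mapsto x+a\int_{-\infty}^x\psi(y/h)dy$.

Let $\varepsilon_i=(U_i,\eta_i)$, where $U_i$ is uniform on $[-1,1]$ and $\eta_i$ is an independent standard normal variable. Let $\phi(w)=\max\{-1,\min(w,1)\}$. For $0<A\le1/2$, $0\le\theta\le1$ and $c_1,\dots,c_L\ge0$ with $\sum c_k^2=1$, define

$$W_i=\sum_{k=1}^Lc_k\eta_{i-k},\qquad X_i=Q_{A\phi(W_i+\theta)}(U_i). \tag{3}$$

**PROPOSITION 1.** *The process (3) has the following properties.*

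*(a) Its predictive density is $p_{A\phi(W_i+\theta)}$. Its marginal density is $p_{A\mu(\theta)}$, where $\mu(\theta)=\mathbb E\phi(W_0+\theta)\in[\theta/3,\theta]$.*

*(b) $\delta_q(k)\le CAh^\lambda c_k$ for $k\le L$, and $\delta_q(k)=0$ for $k>L$. Here $C$ depends only on $\psi$, $I$ and $q$.*

*(c) The Kullback–Leibler divergence between the laws of $(X_1,\dots,X_n)$ under $\theta$ and under $0$ is at most $(n+L)\theta^2/\{2(\sum c_k)^2\}$.*

## III. POINTWISE DENSITY ESTIMATION

### A. Minimax Rates

Let $s>0$, $0\le r\le s$ and $\gamma>1/2$. Denote by $\mathcal C(s,r,\gamma)$ the class of processes that satisfy (**P**$_r$), $f\in\mathcal H(s)$ and $\delta_q(k)\le Hk^{-\gamma}$ for all $k\ge1$. Define

$$h_n=\begin{cases}n^{-1/(2s+D)},&\gamma>1,\\ (n^{-1/2}\log n)^{1/(s+\lambda)},&\gamma=1\text{ and }r<s,\\ n^{-(\gamma-1/2)/(s+\lambda)},&\text{otherwise},\end{cases} \tag{4}$$

where

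$$D=\max\Big\{1,\ \frac{r+\lambda}{\gamma-1/2}-2r\Big\}.$$

**THEOREM 1.** *With the infimum taken over all estimators based on $X_1,\dots,X_n$,*

$$\inf_{\hat f_n}\ \sup_{\mathcal C(s,r,\gamma)}\mathbb E|\hat f_n-f(0)|\asymp h_n^s .$$

*Under (**K**$_s$) and $b_i\asymp h_i$, the estimator (2) satisfies $\|\tilde f_n(0)-f(0)\|=O(h_n^s)$ uniformly over the class. In particular, the rate $n^{-s/(2s+1)}$ is attainable if and only if $\gamma\ge\gamma_r$.*

For $1<\gamma<\gamma_r$ the dependence measure is summable, yet the rate is that of an i.i.d. problem in dimension $D>1$. Take $s=q=2$ and $r=0$. The rate is $n^{-2/5}$ for $\gamma\ge2$ and $n^{-4/11}$ for $\gamma=3/2$. Its exponent tends to $2/7$ as $\gamma\downarrow1$. By comparison, the finite-variance linear processes of [9] retain the rate $n^{-2/5}$ for all $\gamma>9/10$.

### B. Asymptotic Normality and the Law of the Iterated Logarithm

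The least favorable processes in Theorem 1 depend on $n$. We now consider a fixed process and ask when the two conclusions of [9] hold:

$$\sqrt{B_n}\,\{\tilde f_n(0)-\mathbb E\tilde f_n(0)\}\Rightarrow N(0,\kappa f(0)), \tag{5}$$

$$\limsup_{n\to\infty}\ \pm\frac{\sqrt{B_n}\,\{\tilde f_n(0)-\mathbb E\tilde f_n(0)\}}{\sqrt{\log\log B_n}}=\sqrt{2\kappa f(0)}\quad\text{a.s.} \tag{6}$$

**THEOREM 2.** *Let $r\ge0$. Assume (**K**) and $b_i=b_1i^{-\beta}$ with $0<\beta<1/(2r+1)$.*

*(i) Suppose that (**P**$_r$) holds, $f$ is continuous and positive at $0$, and $\delta_q(k)=o(k^{-\gamma_r})$. Then (5) and (6) hold.*

*(ii) Let $(d_k)$ be a positive nonincreasing sequence with $\limsup k^{\gamma_r}d_k>0$. There is a process with uniform marginal law on $[-1,1]$ that satisfies (**P**$_r$) and $\delta_q(k)=O(d_k)$, and for which (5) fails.*

*(iii) For $d_k=k^{-\gamma_r}$, the process in (ii) can be chosen so that (6) also fails.*

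Thus a monotone bound $d_k$ guarantees the CLT in this setting exactly when $k^{\gamma_r}d_k\to0$.

**REMARK 1.** A direct conversion to the dependence measure of [9] loses a good deal. For $r>0$ and $|x|\le1/2$, smoothing at scale $h$ and applying Lemma 2 below gives

$$\|f_1(x\mid\mathcal F_{k-1})-f_1(x\mid\mathcal F_{k-1,\{0\}})\|\le C\{h^r+h^{-\lambda}\delta_q(k)\}.$$

After optimizing $h$, this bound is summable for $\gamma>1+\lambda/r$. For $r=1$ and $q=2$ that requires $\gamma>5/2$, whereas $\gamma_1=4/3$.

### C. Processes Without a Bounded Predictive Density

We next ask whether fast decay can replace assumption (7) of [9].

**THEOREM 3.** *Let $q=2$ and $s>0$. Consider all processes with $f\in\mathcal H(s)$ and $\delta_2(k)\le Hd_k$, with no condition on the predictive law. The minimax mean absolute error at $0$ is of exact order $h_n^s$, where:*

*(i) if $d_k=\alpha^k$ with $0<\alpha<1$, then $h_n=(n^{-1}\log n)^{1/(2s+1)}$;*

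*(ii) if $d_k=k^{-\gamma}$ with $\gamma>3/2$, then $h_n=n^{-1/(2s+D')}$ with $D'=2\gamma/(2\gamma-1)$;*

*(iii) if $d_k=k^{-\gamma}$ with $1/2<\gamma<3/2$, then $h_n$ is given by (4) with $r=0$.*

*In each case (2) attains the rate under (**K**$_s$) and $b_i\asymp h_i$.*

So boundedness of the predictive density improves the rate when $\gamma>3/2$ and has no effect on it when $\gamma<3/2$. We do not determine the exact order at $\gamma=3/2$.

### D. Bandwidth Selection

The bandwidth (4) depends on $\gamma$, $q$ and $r$. If $s$ and $H$ are known, these parameters are not needed.

Let $J=\lfloor\log_2n\rfloor-1$. For $1\le j\le J$, let $F_{n,j}$ be the average of $2^jK(2^jX_i)$ over $2^j\le i\le n$. Put $t_j=(1+2^s)2^{-js}H\int|K|$ and

$$\check f_n=F_{n,1}+\sum_{j=2}^Jt_j\,\phi\Big(\frac{F_{n,j}-F_{n,j-1}}{t_j}\Big).$$

This estimator clips each increment to the range allowed by the Hölder condition. It can be updated from $O(\log n)$ running sums.

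**THEOREM 4.** *(i) Under (**K**$_s$), the estimator $\check f_n$ attains every rate in Theorems 1 and 3 for the given $s$ and $H$.*

*(ii) Let $s>0$ and $1/2<\gamma<\gamma_s$. Suppose that, for some $a\ge0$, an estimator $\hat f_n$ has mean absolute error $O(n^{-s/(2s+1)}\log^an)$ uniformly over i.i.d. samples with $f\in\mathcal H(s)$. Then for every large $n$ there is a process in $\mathcal C(s,s,\gamma)$, with uniform marginal law, for which*

$$\mathbb E|\hat f_n-f(0)|\ge c\,n^{-s(\gamma-1/2)/(s+\lambda)} .$$

The process in (ii) belongs to $\mathcal C(s',s,\gamma)$ for every $s'>s$, and the minimax rate of that class is faster by a power of $n$. For independent data, unknown smoothness costs only a logarithm [11]. When smoothness and dependence are both unknown, the cost can therefore be polynomial.

## IV. UNIFORM CONVERGENCE

The uniform rates in [9] carry a logarithmic factor, which their Proposition 3 shows to be necessary in an i.i.d. regression model. For density estimation below the threshold (1), uniformity has no additional cost.

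**THEOREM 5.** *Let $s>0$, $0\le r\le s$ and $\gamma>1/2$. With $h_n$ from (4), put $\bar h_n=\max\{h_n,(n^{-1}\log n)^{1/(2s+1)}\}$. Then*

$$\inf_{\hat f_n}\ \sup_{\mathcal C(s,r,\gamma)}\mathbb E\sup_{|x|\le1/2}|\hat f_n(x)-f(x)|\asymp\bar h_n^s .$$

*The estimator (2) attains this rate if $b_i\asymp\bar h_i$ and $K$ is twice continuously differentiable on $\mathbf R$ and satisfies (**K**$_s$). For $\gamma<\gamma_r$, the uniform and pointwise minimax rates coincide.*

## APPENDIX

We use four standard facts.

**(F1)** If two laws have Kullback–Leibler divergence at most $C$ and their parameters differ by $\Delta$, every estimator has mean absolute error at least $\Delta e^{-C}/8$ under one of them [17, Theorem 2.2].

**(F2)** Let $M_n$ be a martingale with $M_0=0$, differences bounded by $a$, and predictable variation $\langle M\rangle_n$. If $\langle M\rangle_n\le v$, then by [6]

$$P\big(\max_{t\le n}|M_t|\ge y\big)\le2\exp\{-y^2/(2v+2ay)\}.$$

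If $\langle M\rangle_n/v_n\to1$ a.s. for constants $v_n\to\infty$, then $M_n/\sqrt{v_n}\Rightarrow N(0,1)$ and $\limsup\pm M_n/\sqrt{2v_n\log\log v_n}=1$ a.s. [8], [16].

**(F3)** A $\sigma$-Lipschitz function of a standard normal vector has variance at most $\sigma^2$. It deviates from its mean by more than $y$ with probability at most $2e^{-y^2/(2\sigma^2)}$ [1]. If $P'$ is obtained by adding $t$ to $N$ coordinates, the Cauchy–Schwarz inequality gives

$$P(E)\ge P'(E)^2e^{-Nt^2}. \tag{7}$$

**(F4)** Let $Y\in\mathcal L^p$, $p\ge2$, be $\mathcal F_i$-measurable. By Burkholder's inequality, both

$$\|\mathbb E(Y\mid\mathcal F_{i-k})-\mathbb EY\|_p^2\quad\text{and}\quad\|Y-\mathbb E(Y\mid\varepsilon_{i-k+1},\dots,\varepsilon_i)\|_p^2$$

are at most $C_p\sum_{j\ge k}\|Y-Y_{\{i-j\}}\|_p^2$ [12], [19].

As in [9], write

$$B_n\{\tilde f_n(x)-\mathbb E\tilde f_n(x)\}=M_n(x)+R_n(x),$$

where, with $K_i=K((X_i-x)/b_i)$,

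$$M_n=\sum_{i\le n}\{K_i-\mathbb E(K_i\mid\mathcal F_{i-1})\},\qquad R_n=\sum_{i\le n}\{\mathbb E(K_i\mid\mathcal F_{i-1})-\mathbb EK_i\}.$$

We omit the argument when $x=0$. Since $f\le H$, we have $\|M_n\|^2\le CB_n$.

**Proof of Proposition 1.** The map inverted by $Q_a$ has derivative $1+a\psi(x/h)\ge1/2$ and fixes every point outside $hI$. Hence $Q_a(U_i)$ has density $p_a$, and

$$|Q_a(u)-Q_{a'}(u)|\le Ch|a-a'|\mathbf 1_{u\in hI}.$$

Part (a) follows because $\mu(0)=0$ and $\mu'(\theta)=P(|W_0+\theta|<1)\in[1/3,1]$.

Resampling $\varepsilon_0$ changes $W_k$ by $c_k(\eta_0'-\eta_0)$. This is independent of $U_k$, and $P(U_k\in hI)\le Ch$, which gives (b).

Adding $\theta$ to $W_1,\dots,W_n$ has the same effect as adding $\theta/\sum c_k$ to each of $\eta_{1-L},\dots,\eta_{n-1}$. This gives (c). ◇

The first lemma is a mixingale inequality in the manner of McLeish [14].

**LEMMA 1.** *Let $i$ range over at most $n$ consecutive integers. Let $V_i$ be centered and $\mathcal F_{i-1}$-measurable, with $\|\mathbb E(V_i\mid\mathcal F_{i-k})\|_p\le\rho_k$ for some $p\ge2$. Then*

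$$\Big\|\max_t\Big|\sum_{i\le t}V_i\Big|\Big\|_p\le C_p\sqrt n\sum_{k\le n}{}^{\!*}\sqrt k\,\rho_k .$$

**Proof of Lemma 1.** Let $k_0$ be the largest power of two not exceeding $n$. Write $V_i=\sum^*_{k\le n}V_{i,k}$, where $V_{i,k_0}=\mathbb E(V_i\mid\mathcal F_{i-k_0})$ and

$$V_{i,k}=\mathbb E(V_i\mid\mathcal F_{i-k})-\mathbb E(V_i\mid\mathcal F_{i-2k}),\qquad k<k_0 .$$

For $k<k_0$, the $V_{i,k}$ are martingale differences along each of the $k$ residue classes modulo $k$. Each class has at most $2n/k$ members. The inequalities of Doob and Burkholder give

$$\Big\|\max_t\Big|\sum_{i\le t}V_{i,k}\Big|\Big\|_p\le C_p\sqrt{nk}\,\rho_k . \tag{8}$$

For $k=k_0$, (8) follows from the triangle inequality. Now sum over $k$. ◇

**LEMMA 2.** *Assume (**P**$_0$). Let $\chi$ be Lipschitz and supported in $[-1,1]$. Let $V_i(x)$ be $h^{-1}\mathbb E\{\chi((X_i-x)/h)\mid\mathcal F_{i-1}\}$ minus its mean. For $k\ge1$, the difference $\Delta(x)=V_i(x)-V_{i,\{i-k\}}(x)$ satisfies*

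$$\sup_x\|\Delta(x)\|_q+\Big(\frac1h\int\|\Delta(x)\|_q^q\,dx\Big)^{1/q}\le Ch^{-\lambda}\delta_q(k).$$

**Proof of Lemma 2.** Put $X'=X_{i,\{i-k\}}$, $\mathcal G=\sigma(\mathcal F_{i-1},\varepsilon'_{i-k})$ and

$$E_x=\{|X_i-x|\le h\}\cup\{|X'-x|\le h\}.$$

By (**P**$_0$), $P(E_x\mid\mathcal G)\le4Hh$. The conditional Hölder inequality gives

$$|\Delta(x)|\le Ch^{-2}\,\mathbb E(|X_i-X'|\mathbf 1_{E_x}\mid\mathcal G)\le Ch^{-\lambda}\,\mathbb E(|X_i-X'|^q\mathbf 1_{E_x}\mid\mathcal G)^{1/q}.$$

Take $q$th moments. For the integral, use $\int\mathbf 1_{E_x}dx\le4h$. ◇

Define

$$\Gamma_n(h)=\sum_{k\le n}{}^{\!*}\sqrt k\,\min(h^r,h^{-\lambda}\tau_k).$$

**LEMMA 3.** *Assume (**P**$_r$). Let $G$ be Lipschitz and supported in $[-1,1]$. Let $i$ range over at most $n$ consecutive integers, with $cb\le b_i\le b\le1/2$. For $|x|\le1/2$,*

$$\frac1b\Big[\mathbb E\Big\{G\Big(\frac{X_i-x}{b_i}\Big)\Bigm|\mathcal F_{i-1}\Big\}-\mathbb EG\Big(\frac{X_i-x}{b_i}\Big)\Big]=\sum_{j\ge0:\ 2^jb\le1/2}V_i^j(x).$$

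*Here $V_i^j$ is $b_i/b$ times a variable of the form in Lemma 2, with scale $2^jb_i$ and uniformly bounded Lipschitz constant. With $h=2^jb$,*

$$|V_i^j(x)|\le Ch^r,\qquad\Big\|\max_t\Big|\sum_{i\le t}V_i^j(x)\Big|\Big\|\le C\sqrt n\,\Gamma_n(h). \tag{9}$$

*If $r=0$, only the term $j=0$ is present.*

**Proof of Lemma 3.** For integers $0\le l,l'<r$, choose smooth functions $P_l$ supported in $[-1,1]$ with $\int u^{l'}P_l(u)du=\mathbf 1_{l=l'}$. Put

$$G_j=\sum_{0\le l<r}2^{-jl}\Big(\int u^lG(u)du\Big)P_l .$$

Let $\chi_0=G-G_0$ and $\chi_j(u)=2G_{j-1}(2u)-G_j(u)$ for $j\ge1$. These functions are uniformly Lipschitz, are supported in $[-1,1]$, and have vanishing moments of all orders $l<r$.

Let $j_0$ be the largest $j$ with $2^jb\le1/2$, and replace $\chi_{j_0}$ by $\chi_{j_0}+G_{j_0}$. Telescoping gives

$$b_i^{-1}G(u/b_i)=\sum_{j=0}^{j_0}(2^jb_i)^{-1}\chi_j\big(u/(2^jb_i)\big),$$

which is the required decomposition. For $j<j_0$, the first bound in (9) follows from Taylor's formula and (**P**$_r$). For $j=j_0$ it holds because $h>1/4$. Together with Lemma 2 and (F4), this gives

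$$\|\mathbb E(V_i^j\mid\mathcal F_{i-k})\|\le C\min(h^r,h^{-\lambda}\tau_k).$$

Lemma 1 completes the proof. ◇

**Proof of Theorem 1.** *Upper bound.* We have $\tau_k\le Ck^{1/2-\gamma}$. Splitting $\Gamma_n(h)$ at $L(h)=h^{-(r+\lambda)/(\gamma-1/2)}$ gives

$$\Gamma_n(h)\le C\begin{cases}h^rL(h)^{1/2},&\gamma>1,\\ h^{-\lambda}\{1+\log_+(n/L(h))\},&\gamma=1,\\ h^{-\lambda}n^{1-\gamma},&\gamma<1.\end{cases} \tag{10}$$

The first expression is at most $h^{-D/2}$. When $\gamma=1$ and $r=s$, we have $n/L(h)=(h/h_n)^{2s+2\lambda}$. Substituting (4) therefore shows that, in every case,

$$n^{-1/2}\{h^{-1/2}+\Gamma_n(h)\}\le Ch_n^s(h_n/h)^{1/2},\qquad ch_n\le h\le1/2 . \tag{11}$$

Apply Lemma 3 to the indices in $[N,2N)$, where $N$ is a power of two. By (11) the sum over scales is geometric, so this block contributes at most $CNh_N^{1+s}$ to $\|R_n\|$. The sequence $Nh_N^{1+s}$ is regularly varying with positive index, and $B_n\asymp nh_n$. Hence $\|R_n\|/B_n\le Ch_n^s$.

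By (11), also $\|M_n\|/B_n\le Ch_n^s$. By (**K**$_s$), the bias is at most $CB_n^{-1}\sum_{i\le n}b_i^{1+s}\le Ch_n^s$.

*Lower bound.* Use Example 1 with $I=[-1,1]$, $\psi(0)=1$ and $h=h_n$. Let $a_0>0$ be a sufficiently small constant. For $u\in\{r,s\}$, we then have $p_a\in\mathcal H(u)$ whenever $|a|\le a_0h^u$.

If $\gamma\ge\gamma_r$, compare i.i.d. samples from $p_0$ and $p_{a_0h^s}$. Their divergence is at most $Cnh^{2s+1}=C$, and (F1) applies.

Next let $\gamma<\gamma_r$, excluding for now the case $\gamma=1$, $r<s$. Put $u=r$ if $\gamma>1$, and $u=s$ otherwise. Choose

$$A=a_0h^u,\qquad L=\big\lceil h^{-(u+\lambda)/(\gamma-1/2)}\big\rceil,\qquad c_k=L^{-1/2},$$

and compare $\theta=0$ with $\theta=h^{s-u}$. By Proposition 1(b), $\delta_q(k)\le Ca_0L^{-\gamma}\mathbf 1_{k\le L}$. By part (a), both processes lie in $\mathcal C(s,r,\gamma)$, and their marginal densities differ at $0$ by at least $a_0h^s/6$. Definition (4) gives $n\theta^2\le L$. Part (c) then bounds the divergence by $1$, and (F1) applies.

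Finally let $\gamma=1$ and $r<s$. Take

$$A=a_0h^r,\qquad\theta=h^{s-r},\qquad L_0=\lceil h^{-2(r+\lambda)}\rceil,\qquad L=n,$$

and let $c_k$ be proportional to $k^{-1}\mathbf 1_{L_0\le k\le n}$. Since $n/L_0$ grows polynomially,

$$c_k\le C\sqrt{L_0}/k,\qquad\sum c_k\asymp\sqrt{L_0}\log n .$$

Thus $\delta_q(k)\le Ca_0/k$, and the divergence is at most $Cnh^{2s+2\lambda}/\log^2n=C$. The marginal densities again differ at $0$ by at least $a_0h^s/6$. ◇

**Proof of Theorem 2(i).** For the moment assume only that $e_k:=k^{\gamma_r-1/2}\tau_k$ is bounded. Since $(2r+1)(\gamma_r-1)=\lambda-1/2$, we have, with $L=h^{-(2r+1)}$,

$$h^{1/2}\Gamma_\infty(h)=\sum_k{}^{*}\min\big\{(k/L)^{1/2},\ e_k(k/L)^{1-\gamma_r}\big\}\le C . \tag{12}$$

Lemma 3 on dyadic blocks gives $\|\max_{t\le n}|R_t|\|\le C\sqrt{B_n}$. The same bound holds with $K^2$ in place of $K$. By Chebyshev's inequality and the Borel–Cantelli lemma along powers of two, the sum formed with $K^2$ is $o(B_n)$ a.s. Since $\mathbb E(K_i\mid\mathcal F_{i-1})=O(b_i)$, it follows that

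$$\langle M\rangle_n/B_n\to\kappa f(0)\quad\text{a.s.} \tag{13}$$

By (F2), $M_n$ satisfies the CLT and the LIL with the required constants.

Now use $e_k\to0$. The sum in (12) tends to zero as $h\to0$. By dominated convergence,

$$\sum_{j:\ 2^jb\le1/2}\Gamma_\infty(2^jb)=o(b^{-1/2}). \tag{14}$$

Hence $\|R_n\|=o(\sqrt{B_n})$, which proves (5).

For (6), it remains to show that $R_n=o(\sqrt{B_n\log\log n})$ a.s. We approximate by finitely dependent variables, as in [12]. Fix $\epsilon>0$ with

$$\beta(2r+1)+2(r+1)\epsilon<1 .$$

Apply Lemma 3 to the block $[N,2N)$, with $N=2^m$ and $b=b_N$. By (9) and (12), the maximal partial sum of the terms with $2^j>N^\epsilon$ has $\mathcal L^2$ norm at most

$$C\sqrt{N/b}\;N^{-\epsilon/2}. \tag{15}$$

Let $V_i$ be the sum of the remaining terms, so that $|V_i|\le C(N^\epsilon b)^r$. Put

$$\ell=\lceil N^\epsilon b^{-(2r+1)}\rceil,\qquad\bar V_i=\mathbb E(V_i\mid\varepsilon_{i-\ell+1},\dots,\varepsilon_{i-1}).$$

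By Lemma 2 and (F4), $\|\mathbb E(V_i-\bar V_i\mid\mathcal F_{i-k})\|\le Cb^{-\lambda}\tau_{\max(k,\ell)}$. On any $n'$ consecutive indices of the block, Lemma 1 gives

$$\Big\|\max_t\Big|\sum_{i\le t}(V_i-\bar V_i)\Big|\Big\|\le C\sqrt{n'}\,b^{-\lambda}\ell^{1-\gamma_r}\le C\sqrt{n'/b}\;N^{-\epsilon(\gamma_r-1)}. \tag{16}$$

By the Borel–Cantelli lemma, the maximal sums in (15) and (16), taken over the whole block, are $o(\sqrt{N/b})$ a.s.

Split the block into runs of length $\ell$, the last possibly shorter. The sums of $\bar V_i$ over the odd runs are independent, as are those over the even runs. By (9), (14) and (16), the variances of these sums add up to $o(N/b)$. By the choice of $\epsilon$, every partial sum within a run is at most

$$C\ell(N^\epsilon b)^r\le CN^{-c}\sqrt{N/b}.$$

For each $y>0$ and all large $m$, (F2) now gives

$$P\Big(\max_t\Big|\sum_{N\le i\le t}\bar V_i\Big|>y\sqrt{(N/b)\log m}\Big)\le m^{-2}.$$

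After multiplication by $b$, the maximal increment of $R$ over the block is therefore $o(\sqrt{Nb_N\log m})$ a.s. Summing over blocks proves (6). ◇

**Proof of Theorem 2(ii).** *Construction.* Let $\bar K(u)=\int_0^1K(z^\beta u)dz$. This function is continuous and vanishes at infinity. It is not identically zero, because

$$u^{1/\beta}\bar K(\pm u)=\int_0^{u^{1/\beta}}K(\pm z^\beta)dz,\qquad u>0 .$$

It is therefore nonconstant on some compact interval $I$ with $0\notin I$. Choose $\psi$ as in Example 1 with $\int\psi\bar K>0$.

Choose integers $L_m$ with $d_{L_m}\ge cL_m^{-\gamma_r}$, and put $v_m=L_m^{-1/(2r+1)}$. Passing to a subsequence, assume that $v_1\le1/\Lambda$ and $v_{m+1}\le v_m/\Lambda$. Here $\Lambda\ge2$ is so large that the intervals $v_mI$ are disjoint subsets of $[-1,1]$. The constants below do not depend on $\Lambda$.

For each $m$ take an independent standard normal sequence $(\eta_i^m)$, and put

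$$W_i^m=L_m^{-1/2}\sum_{k=1}^{L_m}\eta^m_{i-k}.$$

If $U_i\in v_mI$, define $X_i$ by (3) with $h=v_m$, $A=a_0v_m^r$, $\theta=0$ and $W_i=W_i^m$. Otherwise put $X_i=U_i$. The predictive density on $[-1,1]$ is

$$\tfrac12\Big\{1+a_0\sum_mv_m^r\phi(W_i^m)\psi(x/v_m)\Big\}.$$

The summands have disjoint supports and uniformly bounded Hölder norms of order $r$, so (**P**$_r$) holds for small $a_0$. The marginal law is uniform. By Proposition 1(b) and the monotonicity of $(d_k)$,

$$\delta_q(k)\le C\sum_{m:\ L_m\ge k}L_m^{-\gamma_r}\le C\min(d_k,k^{-\gamma_r}).$$

In particular (13) holds, with $f(0)=1/2$.

*Size of $R_n$.* We have $R_n=\sum_lR_n^l$, where

$$R_n^l=\sum_{i\le n}w_{l,i}\phi(W_i^l),\qquad w_{l,i}=\tfrac12a_0v_l^{r+1}\int K(v_lu/b_i)\psi(u)du .$$

The variables $R_n^l$, $l\ge1$, are independent and symmetric. Let $n_l=\lceil(b_1/v_l)^{1/\beta}\rceil$. Then $b_{n_l}\sim v_l$ and $B_{n_l}\asymp n_lv_l$. Since $0\notin I$, we have $w_{l,i}=0$ for $i>Cn_l$.

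The map $\eta^l\mapsto W^l$ has $\ell^2$ operator norm at most $\sqrt{L_l}$. So the squared Lipschitz constant of $R_n^l$, as a function of $\eta^l$, is at most

$$L_l\sum_{i\le n}w_{l,i}^2\le Cv_l\min(n,n_l). \tag{17}$$

Take $n=n_m$ with $m$ large. Since $\beta(2r+1)<1$, the ratio $n_m/L_m$ tends to infinity at least geometrically. A Riemann sum gives

$$\sum_{i\le n}w_{m,i}\sim\tfrac12a_0nv_m^{r+1}\int\psi\bar K .$$

For $0<z\le\sqrt{n/L_m}$, add $z/\sqrt n$ to each of the at most $2n$ variables $\eta_i^m$ on which $R_n^m$ depends. By Proposition 1(a), the mean of $R_n^m$ becomes at least

$$cz\sqrt{L_m/n}\;nv_m^{r+1}=cz\sqrt{nv_m}.$$

By (17) and (F3), its variance remains at most $Cnv_m$. Chebyshev's inequality and (7) give constants $c_1,z_0>0$ such that

$$P\big(R_{n_m}^m\ge c_1z\sqrt{B_{n_m}}\big)\ge\tfrac14e^{-2z^2},\qquad z_0\le z\le\sqrt{n_m/L_m}. \tag{18}$$

The other components are independent and symmetric, so $R_n/\sqrt{B_n}$ does not tend to zero in probability.

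*Failure of the CLT.* Let $\mathcal E$ be the $\sigma$-field generated by all the normal variables. Given $\mathcal E$, the sum $M_n$ has independent bounded centered terms and variance $\langle M\rangle_n$. Also $R_n$ is $\mathcal E$-measurable. By (13), for every real $t$,

$$\mathbb E\exp\{\mathrm it(M_n+R_n)/\sqrt{B_n}\}=e^{-\kappa t^2/4}\,\mathbb E\exp\{\mathrm itR_n/\sqrt{B_n}\}+o(1).$$

Thus (5) would force $R_n/\sqrt{B_n}\to0$ in probability, a contradiction. ◇

**Proof of Theorem 2(iii).** In the preceding construction take $L_m=L_1^m$ and $\Lambda=L_1^{1/(2r+1)}$. Then $\log\log B_{n_m}\sim\log m$. Put

$$u_m=\sqrt{B_{n_m}\log m},\qquad\epsilon_\Lambda^2=\Lambda^{-1}+\Lambda^{1-1/\beta}.$$

By (17), the squared Lipschitz constant of $\sum_{l\ne m}R^l_{n_m}$ is at most $C\epsilon_\Lambda^2B_{n_m}$. This series converges uniformly, so (F3) applies to it. Combining (F3) with the LIL for $M_n$, we obtain almost surely, for all large $m$,

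$$\Big|\sum_{l\ne m}R^l_{n_m}\Big|+|M_{n_{m-1}}|\le C\epsilon_\Lambda u_m . \tag{19}$$

Fix $0<y<1/2$. The events $A_m=\{R^m_{n_m}\ge c_1yu_m\}$ are independent. By (18), $P(A_m)\ge m^{-2y^2}/4$ for large $m$. A series of independent, uniformly bounded, nonnegative variables diverges a.s. when the series of means does. Hence

$$\sum_m\mathbf 1_{A_m}m^{-1+3y^2}=\infty\quad\text{a.s.} \tag{20}$$

Let $\sigma_m^2=\langle M\rangle_{n_m}-\langle M\rangle_{n_{m-1}}$ and

$$E_m=\big\{M_{n_m}-M_{n_{m-1}}\ge(1-2y^2)\sigma_m\sqrt{2\log m}\big\}.$$

By (13), eventually $\sigma_m^2\ge(1-C\epsilon_\Lambda^2)\kappa B_{n_m}/2$. Given $\mathcal E$, the events $E_m$ are independent. For large $\Lambda$, the Berry–Esseen error $C/\sigma_m$ is exponentially small in $m$. Since $(1-2y^2)^2<1-3y^2$, eventually

$$P(E_m\mid\mathcal E)\ge m^{-1+3y^2}.$$

By (20) and the second Borel–Cantelli lemma applied conditionally, $A_m\cap E_m$ occurs infinitely often a.s. With (19), this gives

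$$\limsup_m\frac{M_{n_m}+R_{n_m}}{u_m}\ge c_1y+(1-2y^2)\sqrt\kappa-C\epsilon_\Lambda .$$

Choose $y$ small and then $\Lambda$ large. The right side then exceeds $\sqrt\kappa=\sqrt{2\kappa f(0)}$. ◇

**Proof of Theorem 3.** *Upper bound.* We use a coupling comparison of the kind in [3]. Let $X^*$ be $X_i$ with all innovations up to time $i-k$ resampled. It has density $f$ and is independent of $\mathcal F_{i-k}$. Put

$$Z^2=\mathbb E(|X_i-X^*|^2\mid\mathcal F_{i-k}),\qquad V=\big|\mathbb E\{K(X_i/h)\mid\mathcal F_{i-k}\}-\mathbb EK(X_i/h)\big|,$$

with $Z\ge0$. By (F4), $\mathbb EZ^2\le C\tau_k^2$. Markov's inequality gives

$$P(|X_i|\le h\mid\mathcal F_{i-k})\le\inf_{t>0}\{2H(h+t)+Z^2/t^2\}\le C(h+Z^{2/3}).$$

Hence $V\le C(h+Z^{2/3})$. The argument of Lemma 2 also gives $V\le Ch^{-1}Z(h+Z^{2/3})^{1/2}$. Use the first bound when $Z>h^{3/2}$ and the second otherwise. This yields

$$V\le C\min(Z^{2/3},h^{-1/2}Z).$$

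We also have $V\le C$, $\mathbb EV\le Ch$ and $\mathbb EV^2\le(\mathbb EV\,\mathbb EV^3)^{1/2}$. Therefore $\mathbb EV^2\le C\rho_k^2$, where

$$\rho_k^2=\min(h,\ h^{1/2}\tau_k,\ h^{-1}\tau_k^2).$$

By Lemma 1, $n$ consecutive terms of $R$ with bandwidths of order $h$ have a sum of norm at most $Ch\sqrt n\,\Gamma'_n(h)$, where $\Gamma_n'(h)=h^{-1}\sum^*_{k\le n}\sqrt k\rho_k$. There are four cases.

- Under geometric decay, splitting at $k=\log h/\log\alpha$ gives $\Gamma_n'(h)\le C\{h^{-1}\log(1/h)\}^{1/2}$.
- For $\gamma>3/2$, use the first two bounds on $\rho_k^2$ and split at $k=h^{-1/(2\gamma-1)}$. This gives $\Gamma'_n(h)\le Ch^{-D'/2}$.
- For $1<\gamma<3/2$, use the last two bounds and split at $k=h^{-3/(2\gamma-1)}$. This gives $\Gamma_n'(h)\le Ch^{-3/(4\gamma-2)}$.
- For $\gamma\le1$, the last bound gives $\Gamma_n'(h)\le Ch^{-3/2}\sum^*_{k\le n}k^{1-\gamma}$.

In each case (11) holds with $\Gamma_n'$ in place of $\Gamma_n$. Summing over dyadic blocks, as for Theorem 1, proves the upper bound.

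*Lower bound.* Case (iii) follows from Theorem 1. In the other cases let $h=h_n$, and put

$$L=\Big\lfloor\frac{\log h}{2\log\alpha}\Big\rfloor\ \text{ in case (i)},\qquad L=\lceil h^{-1/(2\gamma-1)}\rceil\ \text{ in case (ii)}.$$

Let $\omega_0=a_0h/L$, $\omega_1=\omega_0(1+h^s)$ and $\pi_j=1-(1-\omega_j)^L$. Take a smooth density $g$ supported in $[-1,1]$ with $g(0)>0$, and let $g_h=h^{-1}g(\cdot/h)$. Recall that $p_0$ is the uniform density. For small $a_0$, the function $\bar g=(p_0-\pi_0g_h)/(1-\pi_0)$ is a density.

Under hypothesis $j\in\{0,1\}$, each innovation has three independent components: a Bernoulli$(\omega_j)$ variable $\zeta_i$, a draw from $g_h$ and a draw from $\bar g$. Let $X_i$ be the draw from $g_h$ if one of $\zeta_{i-1},\dots,\zeta_{i-L}$ equals $1$. Otherwise let it be the draw from $\bar g$. For small $a_0$,

$$\delta_2(k)\le C(a_0h/L)^{1/2}\mathbf 1_{k\le L}\le Hd_k .$$

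The two marginal densities are $p_0$ and

$$p_0+\frac{\pi_1-\pi_0}{1-\pi_0}(g_h-p_0).$$

Since $\pi_1-\pi_0\asymp a_0h^{s+1}$, both belong to $\mathcal H(s)$, and they differ at $0$ by at least $ch^s$. The divergence between the samples is at most that between the relevant Bernoulli variables. This is at most

$$C(n+L)\omega_0h^{2s}\le Cnh^{2s+1}/L\le C .$$

Now apply (F1). ◇

**Proof of Theorem 4.** (i) Each $F_{n,j}$ averages at least $n/2$ terms. Let $\sigma_j$ be its standard deviation. Lemma 3 and (11), or their counterparts in the proof of Theorem 3, give

$$\sigma_j\le Ch_n^s(2^jh_n)^{1/2}\qquad\text{whenever }2^{-j}\ge h_n .$$

The bias of $F_{n,j}$ is at most $2^{-js}H\int|K|$, so $|\mathbb E(F_{n,j}-F_{n,j-1})|\le t_j$. Clipping to $[-t_j,t_j]$ cannot increase the distance to this mean. Therefore

$$\|\check f_n-f(0)\|\le\sigma_1+\sum_{j=2}^J\min(\sigma_j+\sigma_{j-1},2t_j)+C2^{-Js}\le Ch_n^s .$$

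(ii) In Example 1 take $I=[-1,1]$, $\psi(0)=1$ and

$$h=n^{-(\gamma-1/2)/(s+\lambda)},\quad A=a_0h^s,\quad\theta=0,\quad L=n,\quad c_k=n^{-1/2}.$$

By Proposition 1, the process lies in $\mathcal C(s,s,\gamma)$ and has a uniform marginal law.

Kolmogorov's inequality gives $P(\max_{i\le n}|W_i|\le4)\ge1/2$. By (7) with $t=5/\sqrt n$, the event $E=\{\min_{i\le n}W_i\ge1\}$ has probability at least $e^{-50}/4$. Given $E$, the observations are i.i.d. with density $p_A\in\mathcal H(s)$. Writing $\mathbb E_A$ for expectation under that law,

$$\mathbb E|\hat f_n-\tfrac12|\ge P(E)\big\{A/2-\mathbb E_A|\hat f_n-p_A(0)|\big\}.$$

Since $\gamma<\gamma_s$, the last expectation is $o(A)$. ◇

**Proof of Theorem 5.** *Lower bound.* Theorem 1 gives the bound $ch_n^s$. The bound $c(n^{-1}\log n)^{s/(2s+1)}$ is the classical one for i.i.d. data [10]. To obtain it here, take $h=(n^{-1}\log n)^{1/(2s+1)}$ and move the bump in $p_{a_0h^s}$ to $\asymp1/h$ disjoint positions in $[-1/2,1/2]$. The pairwise divergences are at most $Ca_0^2\log n$, so Fano's lemma applies for small $a_0$.

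*Upper bound.* The bias is $O(\bar h_n^s)$ uniformly. By (**P**$_0$), $\langle M(x)\rangle_n\le CB_n$. Also $M_n(\cdot)$ has Lipschitz constant at most $Cn^2$. Applying (F2) on a grid of mesh $n^{-2}$ gives

$$\mathbb E\sup_{|x|\le1/2}|M_n(x)|\le C\big(\sqrt{B_n\log n}+\log n\big)\le CB_n\bar h_n^s .$$

For $R_n$, fix a block $[N,2N)$ and a scale $h=2^jb$ in Lemma 3. Write $V_i=V_i^j$ and $L=L(h)$. For a random function $Y$ put

$$[Y]_p=\Big(\frac1h\int_{-1/2}^{1/2}\|Y(x)\|_p^p\,dx\Big)^{1/p}.$$

If $Y$ is continuously differentiable, averaging over an interval of length $h$ that contains a maximizer of $|Y|$ gives

$$\mathbb E\sup_{|x|\le1/2}|Y(x)|\le[Y]_p+[hY']_p . \tag{21}$$

By (F4), Minkowski's inequality and the integral bound in Lemma 2,

$$[\mathbb E(V_i\mid\mathcal F_{i-k})]_q\le Ch^{-\lambda}\tau_k\le Ch^r(L/k)^{\gamma-1/2}.$$

Since $|V_i|\le Ch^r$, it follows that for every $p\ge q$,

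$$[\mathbb E(V_i\mid\mathcal F_{i-k})]_p\le Ch^r(L/k)^{(\gamma-1/2)q/p}.$$

The same bound holds for $hV_i'$, because the functions $\chi_j'$ are uniformly Lipschitz and inherit the vanishing moments of $\chi_j$.

By the inequalities of Burkholder and Minkowski, martingale differences $Y_i$ satisfy $[\sum Y_i]_p^2\le C_p\sum[Y_i]_p^2$. The argument for (8) therefore applies in this norm. With (21), it gives

$$\mathbb E\sup_{|x|\le1/2}\Big|\sum_iV_{i,k}(x)\Big|\le C_p\sqrt{Nk}\;h^r(L/k)^{(\gamma-1/2)q/p}.$$

Take $p=q$ if $k>L$ or $\gamma<1$. Otherwise take $p=4\gamma q$, so that the exponent of $L/k$ is less than $1/4$. The sum over dyadic $k\le N$ is then at most $C\sqrt N$ times the right side of (10) with $n=N$. Summing over scales and blocks as in Theorem 1 gives

$$\mathbb E\sup_{|x|\le1/2}|R_n(x)|\le CB_n\bar h_n^s .$$

This completes the proof. ◇

## REFERENCES

[1] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford: Oxford University Press, 2013.

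[2] J. Dedecker and F. Merlevède, "Density estimation for $\tilde\beta$-dependent sequences", *Electron. J. Statist.*, vol. 11, 2017. arXiv:1605.05055.

[3] J. Dedecker and C. Prieur, "New dependence coefficients. Examples and applications to statistics", *Probab. Theory Related Fields*, vol. 132, pp. 203–236, 2005.

[4] P. Deheuvels, "Sur l'estimation séquentielle de la densité", *C. R. Acad. Sci. Paris Ser. A*, vol. 276, pp. 1119–1121, 1973.

[5] M. El Machkouri, "Kernel density estimation for stationary random fields", *ALEA*, vol. 11, 2014. arXiv:1109.2694.

[6] D. Freedman, "On tail probabilities for martingales", *Ann. Probab.*, vol. 3, pp. 100–118, 1975.

[7] P. Hall and J. D. Hart, "Convergence rates in density estimation for data from infinite-order moving average processes", *Probab. Theory Related Fields*, vol. 87, pp. 253–274, 1990.

[8] P. Hall and C. C. Heyde, *Martingale Limit Theory and Its Application*, New York: Academic Press, 1980.

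[9] Y. Huang, X. Chen and W. B. Wu, "Recursive nonparametric estimation for time series", *IEEE Trans. Inform. Theory*, vol. 60, no. 2, pp. 1301–1312, 2014.

[10] R. Z. Khasminskii, "A lower bound on the risks of nonparametric estimates of densities in the uniform metric", *Theory Probab. Appl.*, vol. 23, pp. 794–798, 1978.

[11] O. V. Lepski, "On a problem of adaptive estimation in Gaussian white noise", *Theory Probab. Appl.*, vol. 35, pp. 454–466, 1990.

[12] W. Liu and Z. Lin, "Strong approximation for a class of stationary processes", *Stochastic Process. Appl.*, vol. 119, pp. 249–280, 2009.

[13] E. Masry, "Recursive probability density estimation for weakly dependent stationary processes", *IEEE Trans. Inform. Theory*, vol. 32, pp. 254–267, 1986.

[14] D. L. McLeish, "A maximal inequality and dependent strong laws", *Ann. Probab.*, vol. 3, pp. 829–839, 1975.

[15] N. Ragache and O. Wintenberger, "Convergence rates for density estimators of weakly dependent time series", in *Dependence in Probability and Statistics*, New York: Springer, 2006. arXiv:math/0603254.

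[16] W. F. Stout, "A martingale analogue of Kolmogorov's law of the iterated logarithm", *Z. Wahrsch. Verw. Gebiete*, vol. 15, pp. 279–290, 1970.

[17] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, New York: Springer, 2009.

[18] C. T. Wolverton and T. J. Wagner, "Asymptotically optimal discriminant functions for pattern classification", *IEEE Trans. Inform. Theory*, vol. 15, pp. 258–265, 1969.

[19] W. B. Wu, "Nonlinear system theory: another look at dependence", *Proc. Natl. Acad. Sci. USA*, vol. 102, pp. 14150–14154, 2005.

[20] W. B. Wu, Y. Huang and Y. Huang, "Kernel estimation for time series: an asymptotic theory", *Stochastic Process. Appl.*, vol. 120, pp. 2412–2431, 2010.

[21] W. B. Wu and J. Mielniczuk, "Kernel density estimation for linear processes", *Ann. Statist.*, vol. 30, pp. 1441–1459, 2002.
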